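# Regularized Methods with Singular Model Matrices: Limit Sets and Sharp Conditions for Full Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on a quadratic model regularized by the $r$th power of the step norm converge on pseudoconvex functions when $r\ge3$ and the model matrices are uniformly positive definite and almost decreasing. Their step is also well defined for singular positive semidefinite matrices, and we determine what happens when the matrices share a kernel. On convex functions the objective error is $o(1/k)$, even if the level sets are unbounded. The iterates, however, need not converge. For nonzero matrices, the possible limit sets of bounded sequences are exactly the nonempty compact connected subsets of translates of the kernel. If the kernel is nontrivial, growth of order $p$ guarantees convergence if and only if $(p-2)(r-2)<2$. For zero matrices, convergence holds on all convex functions, whereas it holds on all pseudoconvex functions if and only if $r<3$.

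**Keywords.** Regularized methods. Singular metrics. Convergence of iterates. Hölderian growth.

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $n\ge2$ and $f$ is continuously differentiable, with a nonempty set $X^*$ of global minimizers and optimal value $f^*$. At the point $x_k$, a regularized method obtains its step from the model
$$m_k(s):=f(x_k)+\nabla f(x_k)^Ts+\frac12s^TQ_ks+\frac{\sigma_k}r\|s\|^r.\tag{1}$$
Cristofari [8, Theorem 2] proved that the whole sequence $\{x_k\}$ converges if $f$ is pseudoconvex, $r\ge3$ and
$$Q_k\succeq aI,\qquad Q_{k+1}\preceq(1+\psi_k)Q_k,\tag{2}$$
with $a>0$, $\psi_k\ge0$ and $\sum_k\psi_k<\infty$.

The first requirement in (2) is not needed to define the method, because $m_k$ is strictly convex and coercive whenever $Q_k\succeq0$ and $\sigma_k>0$. Singular matrices are also natural when the minimizers are not isolated, which is when full convergence is in doubt. For instance, the test function $\log(1+\|Ax\|^2)$ of [8] has the singular Hessian $2A^TA$ at every minimizer. We therefore ask: *what remains of full convergence when the model matrices have a kernel $Z$?*

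We obtain the following answers, for every $r>2$.

- If $f$ is convex, then $f(x_k)-f^*=o(1/k)$ and $\|x_k\|=o(k^{1-2/r})$, and neither exponent can be improved. All limit points lie in one translate of $Z$.
- If $\{0\}\ne Z\ne\mathbb R^n$, then *every* nonempty compact connected subset of $Z$ is the limit set of the method for some coercive convex $C^\infty$ function. This happens from an open set of starting points, with every step accepted.
- For the same kernels, growth of order $p$ guarantees convergence on convex functions *if and only if* $(p-2)(r-2)<2$. For cubic regularization, this reads $p<4$.
- If $Z=\mathbb R^n$, convergence holds for all convex functions, and it holds for all pseudoconvex functions if and only if $r<3$.

In particular, for a constant matrix $Q\succeq0$, positive definiteness is necessary for the theorem of [8].

Convergence of the iterates is classical for gradient methods on convex and quasiconvex functions [4, 11]. It also holds for descent methods with an angle-type condition, under analyticity [1] or under convexity and a growth condition [9]. Singular metrics have been studied for proximal point methods [3], where no regularization term acts on the kernel. The closest negative results are those of Bolte and Pauwels [2], who showed that several other methods can fail to converge on smooth convex functions. We borrow from them the idea of making a partial minimizer oscillate, but our construction is different and is given by a formula. We are not aware of earlier work on the question above.

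Section 2 collects some facts on scalar sequences, and Section 3 specifies the method. The positive results for convex functions are proved in Section 4, and their sharpness in Section 5. Section 6 treats the zero matrix, and Section 7 contains final comments.

## 2 Quasi-Fejér Sequences and a Hardy Inequality

The following standard lemma underlies the theory of quasi-Fejér sequences [7].

**Lemma 1** ([13, Section 2.2]). *Let $\{V_k\}$, $\{\psi_k\}$ and $\{\epsilon_k\}$ be nonnegative sequences, the last two being summable. If $V_{k+1}\le(1+\psi_k)V_k+\epsilon_k$ for all $k$, then $\{V_k\}$ has a finite limit.*

We will use two elementary estimates. By distinguishing the cases $\beta\le\theta\alpha$ and $\beta>\theta\alpha$, we see that
$$\alpha^{r-1}\beta\le\theta\alpha^r+\theta^{1-r}\beta^r\qquad\forall\,\alpha,\beta\ge0,\ \theta>0.\tag{3}$$
Moreover, if $\{E_k\}$ is positive and decreasing and $\omega\in[0,1)$, then
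$$\sum_{k\ge1}(E_k-E_{k+1})E_k^{-\omega}\le\int_0^{E_1}t^{-\omega}\,dt<\infty.\tag{4}$$

We also need a form of the weighted Hardy inequality, which we prove for completeness.

**Lemma 2.** *For every $r>2$ there is $H>0$ such that, for all $N\ge1$ and $\alpha_1,\dots,\alpha_N\ge0$,*
$$\sum_{k=1}^N\alpha_k^{r-1}\sum_{j=1}^k\alpha_j\le H\sum_{k=1}^Nk\alpha_k^r.$$

*Proof.* Fix $\nu\in(1/(r-1),1)$ and apply (3) to $\alpha_k^{r-1}\alpha_j$ with $\theta=(k/j)^\nu$. The result follows from
$$\sum_{j\le k}(k/j)^\nu\le\frac k{1-\nu},\qquad\sum_{k\ge j}(j/k)^{\nu(r-1)}\le1+\frac j{\nu(r-1)-1}.\qquad\square$$

## 3 Regularized Methods with Singular Matrices

We use the scheme of [8] with two adjustments. The model is minimized exactly, since the tolerance allowed in [8] must be smaller than $a/2$. The parameter $\sigma_k$ is bounded away from zero, as in the experiments of [8].

> **Algorithm 1**
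>
> Given $r>2$, $\eta\in(0,1]$, $0<\sigma_{\min}\le\sigma_{\max}<\infty$ and $x_1\in\mathbb R^n$, for $k=1,2,\dots$
>
> 1. stop if $\nabla f(x_k)=0$;
> 2. choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and a symmetric matrix $Q_k\succeq0$;
> 3. let $s_k$ be the minimizer of (1);
> 4. set $x_{k+1}=x_k+s_k$ if $f(x_k)-f(x_k+s_k)\ge\eta\,(m_k(0)-m_k(s_k))$, and $x_{k+1}=x_k$ otherwise.

Unless stated otherwise, the matrices satisfy the next condition, which reduces to (2) when $Z=\{0\}$.

**Condition 1.** *All the matrices $Q_k$ have the same kernel $Z$. Denoting by $P$ the orthogonal projector onto $Z^\perp$,*
$$Q_k\succeq aP,\qquad Q_{k+1}\preceq(1+\psi_k)Q_k,$$
*where $a>0$, $\psi_k\ge0$ and $\sum_k\psi_k<\infty$.*

In particular, $\{Q_k\}$ is bounded. If only finitely many steps are accepted, there is no asymptotic behavior to study. Otherwise we delete the rejected iterations, which preserves Condition 1, and call the resulting infinite sequence a *run*. Along a run, $x_{k+1}=x_k+s_k\ne x_k$ for all $k$.

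We write $\|v\|_Q^2:=v^TQv$ and
$$g_k:=\nabla f(x_k),\quad\lambda_k:=\sigma_k\|s_k\|^{r-2},\quad E_k:=f(x_k)-f^*,\quad\Delta_k:=E_k-E_{k+1}.$$
Points are decomposed as $x=u+z$, with $u=Px$ and $z\in Z$. Likewise, $s_k=s_k^u+s_k^z$ and $g_k=g_k^u+g_k^z$. The letters $c$ and $C$ denote positive constants, independent of $k$, that may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

The equation $\nabla m_k(s_k)=0$ splits into
$$(Q_k+\lambda_kI)s_k^u=-g_k^u,\qquad\lambda_ks_k^z=-g_k^z.\tag{5}$$
Consequently,
$$\|s_k^u\|\le\|g_k^u\|/a,\qquad\|g_k^z\|\le\sigma_k\|s_k\|^{r-1}\le\|g_k\|.\tag{6}$$

## 4 Analysis in the Convex Case

The proof in [8] rests on the summability of $\|s_k\|^2$, and hence of $\|s_k\|^{r-1}$. With a kernel, the decrease of $f$ only gives the summability of $\|s_k\|^r$, and the iterates may be unbounded. We overcome this by comparing $x_k$ with a minimizer that moves inside a translate of $Z$, which leaves the seminorm $\|\cdot\|_{Q_k}$ unaffected.

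### 4.1 Preliminary Results

**Lemma 3.** *Along every run,*
$$\Delta_k\ge\frac\eta2\left(\|s_k\|_{Q_k}^2+\lambda_k\|s_k\|^2\right),\tag{7}$$
*and there is $c_1>0$ such that*
$$\Delta_k\ge c_1\left(\|s_k^u\|^2+\|s_k\|^r+\|g_k\|^2\right).\tag{8}$$
*In particular, $E_k>0$, $s_k\to0$ and $g_k\to0$.*

*Proof.* By (5),
$$m_k(0)-m_k(s_k)=\frac12\|s_k\|_{Q_k}^2+\frac{r-1}r\lambda_k\|s_k\|^2,$$
which gives (7). Since $\sum_k\Delta_k<\infty$ and $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$, we get $s_k\to0$ and $\lambda_k\to0$. Using (5) again,
$$\|g_k\|^2\le(\|Q_k\|+\lambda_k)\left(\|s_k\|_{Q_k}^2+\lambda_k\|s_k\|^2\right).$$
Together with (7) and Condition 1, this yields (8). $\square$

The next lemma provides the moving minimizer.

**Lemma 4.** *Let $f$ be convex with $0\in X^*$, and define the closed cone*
$$D:=\{d\in Z:\ td\in X^*\text{ for all }t\ge0\}.$$
*For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
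$$\operatorname{dist}(x,D)\le\varepsilon\|x\|+C_\varepsilon(1+\|Px\|)\qquad\text{whenever }f(x)\le f(x_1).$$

*Proof.* Otherwise there are points $y_j$ with $f(y_j)\le f(x_1)$ and
$$\|y_j\|\ge\operatorname{dist}(y_j,D)>\varepsilon\|y_j\|+j(1+\|Py_j\|).$$
Then $\|y_j\|\to\infty$ and, along a subsequence, $y_j/\|y_j\|\to d$ with $Pd=0$ and $\operatorname{dist}(d,D)\ge\varepsilon$. For $t\ge0$ and $j$ large, convexity gives
$$f(ty_j/\|y_j\|)\le f^*+tE_1/\|y_j\|.$$
Hence $td\in X^*$ for all $t\ge0$. Thus $d\in D$, a contradiction. $\square$

### 4.2 Main Results

**Theorem 1.** *If $f$ is convex, every run has the following properties.*

1. *$\sum_kE_k<\infty$, and hence $E_k=o(1/k)$.*
2. *$\{Px_k\}$ is bounded and $\|x_k\|=o(k^{1-2/r})$.*
3. *If $\bar x$ is a limit point, then $\bar x\in X^*$ and $Px_k\to P\bar x$.*
4. *If the run is bounded, its limit points form a nonempty compact connected subset of a translate of $Z$.*

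*Proof.* Choose any minimizer and translate it to the origin. Let $d_k$ be a point of $D$ nearest to $x_k$, and set
$$V_k:=\tfrac12\|x_k\|_{Q_k}^2,\qquad\alpha_k:=\|s_k\|,\qquad e_k:=\alpha_k^{r-1}\|x_k-d_k\|.$$
Since $d_k\in X^*$ and $Q_kd_k=0$, convexity and (5) give
$$E_k\le g_k^T(x_k-d_k)\le-s_k^TQ_kx_k+\sigma_{\max}e_k.$$
By Condition 1,
$$V_{k+1}\le(1+\psi_k)\left(V_k+s_k^TQ_kx_k+\tfrac12\|s_k\|_{Q_k}^2\right).$$
Combining these inequalities with (7), we find a constant $C_0$ such that
$$V_{k+1}+E_k\le(1+\psi_k)V_k+C_0(\Delta_k+e_k).\tag{9}$$

We now estimate $e_k$. Fix $\varepsilon>0$, and let $C_\varepsilon$ denote constants that may depend on it. Lemma 4, followed by (3) with $\theta=\varepsilon k$, gives
$$\begin{aligned}e_k&\le\varepsilon\alpha_k^{r-1}\sum_{j\le k}\alpha_j+C_\varepsilon\alpha_k^{r-1}(1+\|Px_k\|)\\&\le\varepsilon\alpha_k^{r-1}\sum_{j\le k}\alpha_j+\varepsilon k\alpha_k^r+C_\varepsilon k^{1-r}(1+\|Px_k\|)^r.\end{aligned}$$
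By (8), $\sum_k\|s_k^u\|^2<\infty$, so that $1+\|Px_k\|\le C\sqrt k$. Since $a\|Px_k\|^2\le2V_k$, it follows that
$$k^{1-r}(1+\|Px_k\|)^r\le Ck^{-r/2}(1+V_k).$$
Moreover, by (8) and summation by parts,
$$c_1\sum_{k\le N}k\alpha_k^r\le\sum_{k\le N}k\Delta_k\le\sum_{k\le N}E_k.\tag{10}$$
Lemma 2 then yields
$$\sum_{k\le N}e_k\le\frac{\varepsilon(H+1)}{c_1}\sum_{k\le N}E_k+C_\varepsilon\sum_{k\le N}k^{-r/2}(1+V_k).\tag{11}$$

Take $\varepsilon=c_1/(2C_0(H+1))$. Summing (9), and using (11) and $r>2$, we obtain
$$V_{N+1}+\frac12\sum_{k\le N}E_k\le C+\sum_{k\le N}\tilde\psi_kV_k=:W_N,$$
where $\tilde\psi_k:=\psi_k+Ck^{-r/2}$ is summable. Hence $W_{N+1}\le(1+\tilde\psi_{N+1})W_N$, and $\{W_N\}$ is bounded by Lemma 1. Therefore $\{V_k\}$ and $\{Px_k\}$ are bounded, and $\sum_kE_k<\infty$. As $\{E_k\}$ is decreasing, item 1 follows.

By (10), $\sum_kk\alpha_k^r<\infty$. For $k>N$, Hölder's inequality gives
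$$\sum_{N<j\le k}\alpha_j\le\Big(\sum_{j>N}j\alpha_j^r\Big)^{1/r}\Big(\sum_{j\le k}j^{-1/(r-1)}\Big)^{(r-1)/r}\le C\Big(\sum_{j>N}j\alpha_j^r\Big)^{1/r}k^{1-2/r}.$$
Since $N$ is arbitrary, item 2 follows.

Now (11) shows that $\sum_ke_k<\infty$, so $\{V_k\}$ converges by (9) and Lemma 1. This holds whichever minimizer was chosen as the origin. A limit point $\bar x$ is a minimizer by item 1, and for this choice a subsequence of $\{V_k\}$ tends to zero. Thus $V_k\to0$, proving item 3.

Finally, the limit set of a bounded sequence with $x_{k+1}-x_k\to0$ is nonempty, compact and connected [12]. With item 3, this proves item 4. $\square$

**Remark 1.** For bounded runs, it suffices to assume $Q_k\succeq0$ and the second inequality in (2). Indeed, (7) remains valid, and (9) holds with $d_k=0$. Then (3) gives $e_k\le\varepsilon k\alpha_k^r+C_\varepsilon k^{1-r}$, which yields (11). The matrices converge to some $Q_\infty$, by Lemma 1 applied to $v^TQ_kv$ for each $v$. The same proof then gives items 1, 3 and 4 with $Z=\ker Q_\infty$.

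To control the motion inside the kernel, we need more information on $f$. We say that $f$ has *growth of order $p\ge1$* if, for every level set $\mathcal L=\{x:f(x)\le\ell\}$, there is $\mu>0$ such that
$$f(x)-f^*\ge\mu\operatorname{dist}(x,X^*)^p\qquad\forall x\in\mathcal L.$$
The next proof adapts the usual Łojasiewicz argument (see [1]) to the two different exponents in (8).

**Theorem 2.** *Let $f$ be convex with growth of order $p$. If $(p-2)(r-2)<2$, then every run has finite length and converges to a minimizer.*

*Proof.* By convexity and growth, $E_k\le\|g_k\|\operatorname{dist}(x_k,X^*)\le C\|g_k\|E_k^{1/p}$. Hence (8) gives $\Delta_k\ge cE_k^{2(p-1)/p}$ and
$$\|s_k\|\le C\Delta_k^{1/r}=C\Delta_k\,\Delta_k^{-(r-1)/r}\le C\Delta_kE_k^{-\omega},\qquad\omega:=\frac{2(p-1)(r-1)}{pr}.$$
Since $2(p-1)(r-1)-pr=(p-2)(r-2)-2$, we have $\omega<1$. By (4), $\sum_k\|s_k\|<\infty$. The limit is a minimizer because $g_k\to0$. $\square$

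## 5 Examples of Non-Convergent Sequences

We now show that Theorems 1 and 2 are sharp. To verify that steps are accepted, we use the following test, in which $\nabla^2_{uu}f$ and $\nabla^2_{zz}f$ denote the diagonal blocks of the Hessian.

**Lemma 5.** *Let $f$ be convex, and $C^2$ near the segments $[x_k,x_k+2s_k^u]$ and $[x_k,x_k+2s_k^z]$. If $\|\nabla^2_{uu}f\|\le a/2$ on the first segment and $\|\nabla^2_{zz}f\|\le\lambda_k/r$ on the second, then*
$$f(x_k+s_k)\le m_k(s_k).\tag{12}$$
*In particular, the step is accepted for every $\eta\in(0,1]$.*

*Proof.* By convexity and Taylor's formula,
$$\begin{aligned}f(x_k+s_k)&\le\tfrac12f(x_k+2s_k^u)+\tfrac12f(x_k+2s_k^z)\\&\le f(x_k)+g_k^Ts_k+\frac a2\|s_k^u\|^2+\frac{\lambda_k}r\|s_k^z\|^2\le m_k(s_k).\qquad\square\end{aligned}$$

### 5.1 Prescribed Limit Sets

**Theorem 3.** *Let $\{0\}\ne Z\ne\mathbb R^n$, let $K\subset Z$ be nonempty, compact and connected, and let $p\in(2,\infty]$ satisfy $(p-2)(r-2)\ge2$. There is a coercive convex $C^2$ function $f$ with bounded Hessian, which has growth of order $p$ if $p<\infty$ and is $C^\infty$ if $p=\infty$, such that the following holds for all $\eta$, $\sigma_{\min}$, $\sigma_{\max}$ and all matrices satisfying Condition 1.*

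1. *Every run with $Px_k\ne0$ for all $k$ has limit set exactly $K$.*
2. *There is a nonempty open set of starting points from which, whatever the choice of $\sigma_k$, all iterations satisfy (12) and $Px_k\ne0$.*

The function is built so that its minimizer with respect to $z$, for fixed $u$, travels along $K$ as $u\to0$. When $(p-2)(r-2)\ge2$, the steps in the kernel are long enough to follow it.

*Proof.* A dilation of $\mathbb R^n$ only multiplies $Q_k$ and $\sigma_k$ by constants, so we may assume that $\|z\|\le1/2$ on $K$.

*Step 1: construction.* Since $K$ is compact and connected, for every $i\ge1$ there is a finite chain in $K$, with jumps at most $1/i$, that starts at any prescribed point of $K$ and visits a $1/i$-net of $K$. Concatenating such chains gives points $y_0,y_1,\ldots\in K$ with limit set $K$ and $y_{j+1}-y_j\to0$.

Join $y_j$ to $y_{j+1}$ along a segment on the time interval $[j,j+1]$, using a fixed smooth step function. We obtain a $C^\infty$ curve $\gamma:\mathbb R\to Z$, constant on $(-\infty,0]$, with $\|\gamma\|\le1/2$ and bounded derivatives of every order. As $t\to\infty$, its limit set is $K$ and $\gamma'(t)\to0$.

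Fix an even integer $q\ge r$ and set $h(v):=\|v\|^q$ on $Z$. Choose:

- a convex function $\phi:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$, is $C^\infty$ on $(0,\infty)$, is affine for large $t$, and for small $t>0$ equals $t^{p/2}$ if $p<\infty$ and $e^{-1/t}$ if $p=\infty$;
- a smooth nondecreasing function $\pi$ on $(0,\infty)$, with $\pi(w)=w^2$ for $w\le1$, that is constant for $w\ge2$;
- a smooth function $\zeta:Z\to[0,1]$, equal to $1$ for $\|z\|\le2$ and to $0$ for $\|z\|\ge3$.

For $w>0$, $z\in Z$ and a small $\varepsilon>0$, define
$$\chi(z):=\phi(\|z\|-1)^2,\qquad J(w,z):=\pi(w)\,\zeta(z)\,h\big(z-\gamma(-\log w)\big),$$
$$G(w,z):=w^2+\varepsilon J(w,z)+\chi(z).$$
Extend $G$ continuously by $G(0,z):=\chi(z)$, and set
$$f(u+z):=G(\phi(\|u\|),z).$$

*Step 2: properties of $f$.* Put $\bar w:=\min\{w,1\}$, and let subscripts denote partial derivatives. Then
$$|J_w|\le C\bar w,\quad|J_{ww}|\le C,\quad\|J_{wz}\|\le C\bar w,\quad\|J_{zz}\|\le C\bar w^2.$$
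For small $\varepsilon$ we thus have $w\le G_w\le3w$ and $G_{ww}\ge1$. To prove that $G$ is convex, it suffices to check that
$$(G_{wz}^Te)^2\le e^TG_{zz}e\qquad\forall e\in Z.\tag{13}$$
For $\|z\|\ge3$ this holds because $J=0$ and $\chi$ is convex. For $2\le\|z\|\le3$ it holds for small $\varepsilon$, because $\nabla^2\chi\succeq cI$ there.

For $\|z\|\le2$, let $v:=z-\gamma(-\log w)$ and $A:=\nabla^2h(v)\succeq0$. Since $\nabla h(v)=Av/(q-1)$, we have
$$J_{zz}=\pi(w)A,\qquad J_{wz}=A\xi,\qquad\xi:=\frac{\pi'(w)}{q-1}v+\frac{\pi(w)}w\gamma'(-\log w).$$
Here $\|\xi\|\le C\bar w$, $\|A\|\le C$ and $\pi(w)\ge\bar w^2$. Therefore
$$(J_{wz}^Te)^2\le(\xi^TA\xi)(e^TAe)\le C\,e^TJ_{zz}e,$$
and (13) holds once $C\varepsilon\le1$. We fix such an $\varepsilon$.

As $G$ is convex and nondecreasing in $w$, the function $f$ is convex. Moreover,
$$f(u+z)\ge\phi(\|u\|)^2+\phi(\|z\|-1)^2,$$
with equality when $u=0$. Thus $f$ is coercive, $X^*$ is the unit ball of $Z$, and $f$ has growth of order $p$ when $p<\infty$.

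Evaluating $\phi$ and its derivatives at $\|u\|>0$, and using $\phi\le\|u\|\phi'$, we get
$$\|\nabla^2_{uu}f\|\le C(\phi'^2+\phi\phi''),\quad\|\nabla^2_{uz}f\|\le C\bar w\phi',\quad\|\nabla^2_{zz}f-\nabla^2\chi\|\le C\bar w^2.$$
These quantities are bounded. They tend to zero as $u\to0$, as do $f-\chi$ and its gradient. Since $\chi$ is $C^2$ with bounded Hessian, so is $f$. If $p=\infty$, every derivative of $f-\chi$ is $O(e^{-2/\|u\|}\|u\|^{-N})$ for some $N$ as $u\to0$, and $f$ is $C^\infty$.

*Step 3: proof of item 1.* By Theorem 1 and coercivity, $u_k\to0$ and $\limsup_k\|z_k\|\le1$. Throughout this step $k$ is large. Define
$$\rho_k:=\|u_k\|,\quad w_k:=\phi(\rho_k),\quad t_k:=-\log w_k,\quad v_k:=z_k-\gamma(t_k),\quad\tau_k:=w_k^{2/(r-1)}.$$
The assumption on $p$ enters only through the inequality
$$\phi'(\rho_k)^2\le C\tau_k.\tag{14}$$
For finite $p$, this amounts to $p-2\ge p/(r-1)$, that is, to $(p-2)(r-2)\ge2$. For $p=\infty$, it follows from $r>2$.

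By (6), $\|s_k^u\|\le Cw_k\phi'(\rho_k)\le C\rho_k\phi'(\rho_k)^2$, so that $\rho_{k+1}/\rho_k\to1$. Near zero, $\phi'(t)/\phi(t)$ equals $p/(2t)$ or $t^{-2}$. Hence the mean value theorem and (14) give
$$\|s_k^u\|=o(\tau_k),\qquad|t_{k+1}-t_k|\le C\,\frac{\phi'(\rho_k)}{w_k}\|s_k^u\|\le C\tau_k.\tag{15}$$
Since $t_k\to\infty$ and $\gamma'(t)\to0$, we deduce that
$$\sum_k\tau_k=\infty,\qquad\|\gamma(t_{k+1})-\gamma(t_k)\|=o(\tau_k).\tag{16}$$

Next,
$$g_k^z=\varepsilon qw_k^2\|v_k\|^{q-2}v_k+\nabla\chi(z_k).\tag{17}$$
The last term is a nonnegative multiple of $z_k$, and it vanishes unless $\|z_k\|>1$. In that case $z_k^Tv_k\ge\frac13\|z_k\|\|v_k\|$, because $\|\gamma\|\le1/2$. Therefore
$$(g_k^z)^Tv_k\ge\tfrac13\|g_k^z\|\|v_k\|,\qquad\|g_k^z\|\ge\varepsilon w_k^2\|v_k\|^{q-1}.\tag{18}$$

Fix $\delta>0$, and consider a large $k$ with $\|v_k\|\ge\delta$. By (6) and (18), $\|s_k\|\ge2c_\delta\tau_k$ for some $c_\delta>0$ independent of $k$. By (15), $\|s_k^z\|\ge c_\delta\tau_k$. Since $s_k^z$ is a positive multiple of $-g_k^z$ and tends to zero, (18) yields
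$$\|v_k+s_k^z\|\le\|v_k\|-\frac13\|s_k^z\|+\frac{\|s_k^z\|^2}{2\delta}\le\|v_k\|-\frac14\|s_k^z\|.$$
In view of (16), for all large $k$ we have
$$\|v_k\|\ge\delta\quad\Longrightarrow\quad\|v_{k+1}\|\le\|v_k\|-c_\delta\tau_k/8.$$
As $\sum_k\tau_k=\infty$, we have $\|v_k\|<\delta$ infinitely often. As $v_{k+1}-v_k\to0$, the same implication then keeps $\|v_k\|$ below $2\delta$ from some index on.

Hence $z_k-\gamma(t_k)\to0$. Since $t_k\to\infty$, $t_{k+1}-t_k\to0$ and $\gamma$ is Lipschitz, the limit set of $\{\gamma(t_k)\}$ is $K$. Recalling that $u_k\to0$, item 1 follows.

*Step 4: proof of item 2.* Let
$$\Omega:=\{u+z:\ 0<\|u\|\le\bar\rho,\ \|z\|\le0.9\}.$$
We show that, for small $\bar\rho$, any step from $x_k\in\Omega$ satisfies (12) and remains in $\Omega$. We keep the notation of Step 3. Since $\sup_\Omega\|\nabla f\|\to0$ as $\bar\rho\to0$, by (6) we may assume that $\|s_k\|\le0.05$.

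By (5),
$$u_k+s_k^u=\big(I-\theta_k(Q_k+\lambda_kI)^{-1}\big)u_k,\qquad\theta_k:=G_w(w_k,z_k)\,\phi'(\rho_k)/\rho_k.$$
For small $\bar\rho$ we have $0<\theta_k\le3\phi'(\rho_k)^2<a$. Thus $0<\|u_k+s_k^u\|\le\|u_k\|$.

If $\|z_k\|\le0.8$, then $\|z_k+s_k^z\|\le0.9$. Otherwise $\|v_k\|\ge0.3$, and (17) shows that $z_k+s_k^z$ lies on the segment from $z_k$ to $\gamma(t_k)$. In both cases $x_k+s_k\in\Omega$.

It remains to apply Lemma 5. Its first bound holds for small $\bar\rho$ by Step 2. On the second segment $\chi=0$, so that
$$\|\nabla^2_{zz}f\|\le Cw_k^2\left(\|v_k\|^{q-2}+\|s_k\|^{q-2}\right).$$
Since $q\ge r$, we have $\|s_k\|^{q-2}\le C\lambda_k$ and $q-2\ge(q-1)(r-2)/(r-1)$. Using $\|v_k\|\le2$, (17) and (6), we also get
$$w_k^2\|v_k\|^{q-2}\le C\tau_k\left(w_k^2\|v_k\|^{q-1}\right)^{(r-2)/(r-1)}\le C\tau_k\lambda_k.$$
Hence $\|\nabla^2_{zz}f\|\le C\tau_k\lambda_k\le\lambda_k/r$ for small $\bar\rho$, and (12) follows. $\square$

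Because of (12), the adaptive rule of the ARC algorithm [5, 8] never increases $\sigma_k$ along the runs in item 2. So Theorem 3 applies to ARC with exact steps and a positive lower bound on $\sigma_k$.

**Remark 2.** Positive definiteness without a uniform lower bound does not restore convergence. Take a run from item 2 with constant $Q$ and $\sigma$, and let $\epsilon_k:=\frac12\min_{j\le k}\lambda_j>0$. By (5), the same steps are produced by the nonincreasing matrices $Q+\epsilon_kI\succ0$ with the parameters $\sigma(1-\epsilon_k/\lambda_k)\in[\sigma/2,\sigma]$. This change increases $m_k(s_k)$, so (12) is preserved.

### 5.2 Escape to Infinity

When the level sets are unbounded, a much simpler function gives divergence.

**Proposition 1.** *Let $x=(u,z)\in\mathbb R^2$, $Q_k=\operatorname{diag}(a,0)$ and*
$$f(x)=(\|x\|-z)^q,\qquad q>\frac r{r-2}.$$
*Then $f$ is convex and $C^1$, with $X^*=\{0\}\times[0,\infty)$. If $x_1=(1,z_1)$ with $z_1$ large, all iterations satisfy (12), and*
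$$\operatorname{dist}(x_k,X^*)\ge\tfrac12,\qquad\|x_k\|\asymp k^{\frac{r-1}{q+r}},\qquad E_k\asymp k^{-\frac{q(r-1)}{q+r}}.$$

*Proof.* The function $\|x\|-z$ is convex, nonnegative, Lipschitz, and smooth away from the origin. Since $q>1$, the first assertion follows. For $u,z>0$,
$$f=u^{2q}z^{-q}\left(1+\sqrt{1+u^2/z^2}\right)^{-q}.$$
Hence, uniformly for $u\in[1/4,1]$ and large $z$,
$$f\asymp f_u\asymp z^{-q},\quad-f_z\asymp z^{-q-1},\quad|f_{uu}|\le Cz^{-q},\quad|f_{zz}|\le Cz^{-q-2}.$$
Put $\nu:=(q+1)/(r-1)$. The assumption on $q$ is equivalent to $q-\nu>1$.

Suppose that $u_k\in[1/2,1]$ and $z_k\ge z_1$. By (5) and (6), we have $0<-s_k^u\le Cz_k^{-q}$ and $\|s_k\|\ge cz_k^{-\nu}$. Thus $s_k^z\asymp\|s_k\|$, and (5) gives
$$s_k^z\asymp z_k^{-\nu},\qquad\lambda_k\asymp z_k^{\nu-q-1}.$$
For large $z_1$, Lemma 5 applies. Moreover,
$$u_k-u_{k+1}\le Cz_k^{\nu-q}s_k^z\le C\int_{z_k}^{z_{k+1}}t^{\nu-q}\,dt.$$
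The constants do not depend on $z_1$, so we may assume that $C\int_{z_1}^\infty t^{\nu-q}dt\le1/2$. By induction, $u_k\in[1/2,1]$ for all $k$.

Finally, $z_{k+1}^{1+\nu}-z_k^{1+\nu}\asymp1$. Hence $z_k\asymp k^{1/(1+\nu)}=k^{(r-1)/(q+r)}$ and $E_k\asymp z_k^{-q}$. $\square$

As $q\downarrow r/(r-2)$, the two exponents tend to $1-2/r$ and $-1$, respectively. Therefore both exponents in Theorem 1 are optimal. For cubic regularization, the convex semialgebraic function $(\|x\|-z)^4$ gives $\|x_k\|\asymp k^{2/7}$.

## 6 The Case of a Zero Matrix

If $Z=\mathbb R^n$, Algorithm 1 is a gradient method with stepsizes $1/\lambda_k\to\infty$, so results that assume bounded stepsizes do not apply. Here convex and pseudoconvex functions behave differently. Recall that $f$ is pseudoconvex if $f(y)<f(x)$ implies $\nabla f(x)^T(y-x)<0$.

**Theorem 4.** *Let $Q_k=0$ for all $k$.*

1. *If $f$ is convex, every run converges to a minimizer.*
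2. *If $f$ is pseudoconvex and $r<3$, every run converges to a minimizer.*
3. *If $r\ge3$, then for every $\sigma>0$ there are a pseudoconvex $C^1$ function with a minimizer and a run with $\sigma_k=\sigma$ such that (12) always holds and $\|x_k\|\to\infty$.*

*Proof.* Let $y\in X^*$. By (5),
$$\|x_{k+1}-y\|^2=\|x_k-y\|^2+\|s_k\|^2-2\lambda_k^{-1}g_k^T(x_k-y),\tag{19}$$
where $g_k^T(x_k-y)\ge0$. Let $B$ be the set of indices at which the distance from $y$ increases. For items 1 and 2, it suffices to show that $\sum_{k\in B}\|s_k\|^2<\infty$. Indeed, $\{\|x_k-y\|\}$ then converges for every $y\in X^*$, by Lemma 1. The run thus has a limit point, which is a minimizer because $g_k\to0$, and the whole run converges to it.

*Item 1.* For $k\in B$, convexity and (19) give $\lambda_k\|s_k\|^2>2E_k$. By (7), $E_{k+1}\le(1-\eta)E_k$. So $E_k$ decays geometrically along $B$, and $\|s_k\|^2\le CE_k^{2/r}$ is summable over $B$.

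*Item 2.* We use a device from the theory of quasiconvex subgradient methods (see [10]). Since $f$ is Lipschitz near $y$, there is $\kappa>0$ such that
$$f\big(y+\kappa E_k\,g_k/\|g_k\|\big)<f(x_k)\qquad\forall k.$$
Pseudoconvexity gives $g_k^T(x_k-y)\ge\kappa E_k\|g_k\|$. For $k\in B$, (19) then implies $\|s_k\|>2\kappa E_k$. By (8),
$$\|s_k\|^2\le\|s_k\|^r(2\kappa E_k)^{2-r}\le C\Delta_kE_k^{-(r-2)}.$$
This is summable by (4), because $r-2<1$.

*Item 3.* It suffices to take $n=2$, since the function can be extended so as not to depend on the other variables. Write $x=(\xi,z)$, let $d(x)$ be the distance from the half-line $L:=\{0\}\times[1,\infty)$, and set
$$w(x):=\tfrac12\left(\sqrt{z^2+4d(x)}-z\right).$$
The radicand never vanishes, so $w$ is locally Lipschitz. It is zero on $L$, while outside $L$ it is positive and $C^1$, with
$$\nabla w=\frac{\nabla d-(0,w)}{z+2w}.$$
This gradient is nonzero because $\partial d/\partial z\le0$. For $t>0$, the set $\{w\le t\}=\{d\le t^2+tz\}$ is convex.

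Let $\Theta\in C^1([0,\infty))$ satisfy $\Theta'(0)=0$ and $\Theta'>0$ on $(0,\infty)$. Then $f:=\Theta\circ w$ is $C^1$ and quasiconvex, and its gradient vanishes only on $X^*=L$. It is also pseudoconvex. Indeed, if $f(y)<f(x)$, then $\nabla f(x)\ne0$ and $\nabla f(x)^T(y'-x)\le0$ for all $y'$ near $y$, so the inequality is strict at $y$.

We first construct the iterates and then choose $\Theta$. Let $z_1:=1$ and
$$w_k:=\frac1{4\sqrt{(k+1)\log(k+1)}},\qquad b_k:=\frac{w_k(z_k+w_k)+w_{k+1}(z_k+w_{k+1})}{1-w_kw_{k+1}},$$
$$z_{k+1}:=z_k+b_kw_k,\qquad\xi_k:=(-1)^kw_k(z_k+w_k),\qquad x_k:=(\xi_k,z_k).$$
Then $w(x_k)=w_k$ and $b_k=|\xi_k|+|\xi_{k+1}|$. Hence
$$s_k:=x_{k+1}-x_k=-b_k\big((-1)^k,-w_k\big)$$
is a positive multiple of $-\nabla w(x_k)$.

Since $w_k\le1/2$ and $z_k\ge1$, we have $w_kz_k\le b_k\le4w_kz_k$. Therefore
$$1+w_k^2\le z_{k+1}/z_k\le1+4w_k^2.$$
It follows that $z_k\to\infty$, $z_k=O((\log k)^{1/4})$ and $\|s_k\|\le5w_kz_k\to0$. Moreover, $w_k-w_{k+1}\ge w_k/(2k+4)$. Using $r\ge3$, we obtain
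$$\mu_k:=\frac{2\sigma\|s_k\|^r}{w_k-w_{k+1}}=O(kw_k^2z_k^3)=O\big((\log k)^{-1/4}\big)\to0,$$
$$\theta_k:=\frac{\sigma\|s_k\|^{r-1}}{\|\nabla w(x_k)\|}=O(w_k^2z_k^3)\to0.$$

Define $\Theta'$ to be $\theta_k$ at $w_k$ and $\mu_k$ at $(w_k+w_{k+1})/2$, affine between these nodes, constant on $[w_1,\infty)$, and zero at $0$. This function is continuous, and positive on $(0,\infty)$. By construction,
$$\nabla f(x_k)=-\sigma\|s_k\|^{r-2}s_k,$$
so $s_k$ minimizes $m_k$. Finally,
$$f(x_k)-f(x_{k+1})\ge\tfrac12\mu_k(w_k-w_{k+1})=\sigma\|s_k\|^r\ge m_k(0)-m_k(s_k),$$
which is (12). $\square$

We can now classify the constant matrices.

**Corollary 1.** *Let $Q_k=Q\succeq0$ for all $k$.*

1. *For $r>2$, all runs on all convex functions with a minimizer converge if and only if $Q\succ0$ or $Q=0$.*
2. *For $r\ge3$, all runs on all pseudoconvex functions with a minimizer converge if and only if $Q\succ0$.*

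*Proof.* Singular nonzero matrices are excluded by Theorem 3, and $Q=0$ is covered by Theorem 4. If $Q\succ0$, convergence follows from Theorem 1 with $P=I$ in the convex case. In the pseudoconvex case it follows from [8, Theorem 2], stated in the introduction. $\square$

## 7 Conclusions

A kernel in the model matrices affects the objective values and the iterates differently. On convex functions, the values converge at the rate $o(1/k)$. The iterates can instead accumulate on any nonempty compact connected subset of a proper kernel, or escape to infinity. The boundary between convergence and failure is $(p-2)(r-2)=2$, with failure on the boundary itself.

The earlier $O(1/k)$ bounds for these methods require either bounded level sets [6, Theorem 2.5] or uniformly positive definite matrices and a Lipschitz gradient [8, Proposition 3]. Theorem 1 needs none of these assumptions. On the other hand, it is asymptotic, since Lemma 4 relies on compactness, and it counts accepted steps. As in the general scheme of [8], bounded parameters $\sigma_k$ do not by themselves ensure that infinitely many steps are accepted.

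Finally, for finite $p$ the functions in Theorem 3 satisfy the Łojasiewicz inequality $\|\nabla f\|\ge c(f-f^*)^{1-1/p}$ on every level set. Their behavior is consistent with [1, 9], which need an angle-type condition. Here the condition number of $Q_k+\lambda_kI$ tends to infinity, so the steps can become orthogonal to the gradient in the limit.
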